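\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}

\title{\bf A Short Proof of the $L^2$-Error Bound for L\'evy Density
Estimation in Weakly Dependent Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karcher, Roth, Spodarev and Walk bounded the $L^2$-error of a Fourier
estimator for the L\'evy density of a pure jump infinitely divisible
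random field whose observations are $m$-dependent or $\phi$-mixing. We
derive their bound from an algebraic identity and one mixed moment
estimate, which is proved by telescoping. The proof is self-contained,
treats both kinds of dependence at once, and uses no Rosenthal,
Burkholder or exponential inequality. It also gives more: second moments
replace fourth moments, one of the two mixing conditions is dropped, and
the constant is explicit.
\end{abstract}

\noindent
Keywords: L\'evy density; moving average random field; empirical
characteristic function; uniform mixing; mean square error.

\section{Introduction}

Let $X(t)=\int_{\R^d}f(t-x)\Lambda(dx)$, $t\in\R^d$, be a moving average
with a known simple kernel $f$, driven by a stationary infinitely
divisible independently scattered random measure $\Lambda$. Write $v_0$
and $v_1$ for the L\'evy densities of $\Lambda$ and $X(0)$. Karcher, Roth,
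Spodarev and Walk \cite{KRSW} recover $v_0$ from $N$ observations of $X$
in two steps. They first estimate $g_1(x)=xv_1(x)$, and then invert the
linear map $v_0\mapsto v_1$ by a brief contraction argument. The
probabilistic work lies in the first step, namely in the $L^2$-error bound
for dependent observations \cite[Theorem 5.1]{KRSW}. That theorem is the
subject of this paper.

The estimator is due to Comte and Genon-Catalot \cite{CGC}, who treated
independent observations with a finite fourth moment. Its Fourier
transform is a quotient whose denominator is the empirical characteristic
function $\hat\psi$. The proof of \cite[Proposition 4.1]{CGC} separates
numerator and denominator by the Cauchy--Schwarz inequality. It then
applies Rosenthal's inequality to the former and Neumann's lemma
\cite[Lemma 2.1]{Neumann} to the latter. In \cite{KRSW} this scheme is
carried over to random fields by three lemmas, each with one argument for
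$m$-dependence and another for $\phi$-mixing. They involve moments of
$\hat\psi$ up to order eight and rest on four moment and exponential
inequalities from \cite{Dedecker,Doukhan}. The later papers
\cite{GRS,Roth} deal with general kernels and with linear functionals. In
particular, \cite[Lemma 3.6]{Roth} needs only second moments, but it
concerns the mean absolute error of a functional under $m$-dependence. We
know of no other proof of \cite[Theorem 5.1]{KRSW}.

We do not separate numerator and denominator. After centering the
numerator at the true quotient, the only nonlinear term left is a product
of two centered sums, one of which has bounded summands. The second moment
of this product satisfies a quadratic inequality that can be solved at
once. As a result,
\begin{enumerate}
\item neither Neumann's lemma nor any of the four inequalities is needed,
\item $m$-dependence requires no separate treatment,
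\item a finite second moment of $X(0)$ suffices, and this is best possible,
\item the mixing condition \cite[(12)]{KRSW} can be omitted.
\end{enumerate}

The individual devices are familiar. Algebraic expansions of quotients are
standard; see \cite{DL} for dependent data. Comparing a characteristic
function with its thresholded estimate by the triangle inequality is
common in deconvolution \cite{Neumann,Johannes} and also occurs in
\cite{KRSW}. Telescoping proofs of moment inequalities are found in
\cite{Rio,Dedecker}. The two covariance bounds that we use, and reprove,
go back to \cite{Ibragimov,Peligrad}. Our contribution is the reduction to
a single mixed moment and its direct estimate in Lemma \ref{lem:mixed}.

Section \ref{sec:prelim} fixes the setting and contains the covariance
bounds. The error bound is stated in Section \ref{sec:g1}, and Section
\ref{sec:v0} recalls how it passes to $v_0$. The proofs for Section
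\ref{sec:g1} are in the Appendix. The complete proof of the error bound
consists of Lemma \ref{lem:cov}, Lemma \ref{lem:mixed} and the computation
following it.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for the norm of $L^p(\R)$ or of $L^p(\Omega)$, and
$\|\xi\|_\cdot=(\E\int_\R|\xi(x)|^2dx)^{1/2}$ for a random function $\xi$.
The Fourier transform is $\F[g](u)=\int_\R e^{iux}g(x)dx$, so that
$\|\F[g]\|_2^2=2\pi\|g\|_2^2$. The maximum norm of $j\in\Z^d$ is $|j|$,
and $P_U$ is the law of a random vector $U$. Numbered references to
\cite{KRSW} are to its arXiv version.

\subsection{Pure Jump ID Random Fields}

Throughout, $Y=\{Y_t,\ t\in\Z^d\}$ is a strictly stationary real random
field with a pure jump infinitely divisible (\textbf{ID}) marginal law:
\[
\psi(u):=\E e^{iuY_0}=\exp\Big\{\int_\R(e^{iux}-1)v_1(x)dx\Big\}.
\]
The guiding example is $Y_t=X(\Delta t)$ with a mesh size $\Delta>0$. As
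in \cite{KRSW}, the hypotheses on $g_1(x)=xv_1(x)$ are labelled
\begin{description}
\item[(H1)] $g_1\in L^1(\R)\cap L^2(\R)$,
\item[(H2)$_k$] $\int_\R|x|^{k-1}|g_1(x)|dx<\infty$.
\end{description}
If both hold with $k$ even, then $\psi$ is $k$ times differentiable, so
$\E Y_0^k<\infty$. The function $\psi$ has no zeros, and one
differentiation gives
\begin{equation}\label{eq:theta}
\theta(u):=\E\big[Y_0e^{iuY_0}\big]=-i\psi'(u)=\F[g_1](u)\,\psi(u).
\end{equation}

\subsection{$m$-Dependence and $\phi$-Mixing}

For $r\ge1$ let
\[
\phi(r)=\sup\big|P(Y_t\in C\mid A)-P(Y_t\in C)\big|.
\]
Here $t\in\Z^d$, $C$ is a Borel set, and $A$ runs through the events of
positive probability determined by finitely many $Y_s$ with $|s-t|\ge r$.
This is the coefficient $\phi_{\infty,1}(r)$ of \cite{KRSW}. Our only
assumption on the dependence is condition \cite[(13)]{KRSW}, that is,
\begin{equation}\label{eq:B}
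B(\phi)=\sum_{j\in\Z^d\setminus\{0\}}\phi(|j|)<\infty .
\end{equation}
As $\phi$ is nonincreasing, the choice of norm does not affect the
finiteness of this sum. We put $\phi(0)=1$ and
\[
\Phi=\sum_{j\in\Z^d}2\phi(|j|)=2\big(1+B(\phi)\big).
\]
The field is $m$-dependent if any two finite subfamilies at distance
greater than $m$ are independent. In this case $\phi(r)=0$ for $r>m$, and
\eqref{eq:B} holds with
\begin{equation}\label{eq:mdep}
1+B(\phi)\le(2m+1)^d .
\end{equation}

\subsection{Covariance Inequalities}

Let $a,b:\R\to\C$ be Borel functions. Write $a_t=a(Y_t)$, $b_t=b(Y_t)$,
and assume
\begin{equation}\label{eq:ab}
\E a_0=\E b_0=0,\qquad \sigma:=\|a_0\|_2<\infty,\qquad |b|\le1 .
\end{equation}

\begin{lemma}[cf. \cite{Ibragimov,Peligrad}]\label{lem:cov}
Under \eqref{eq:ab} the following hold for all $t\in\Z^d$.
\begin{itemize}
\item[(a)] If $r\in\{0,1,2,\dots\}$ and $Z$ is an integrable function of
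finitely many $Y_s$ with $|s-t|\ge r$, then $|\E[b_tZ]|\le2\phi(r)\E|Z|$.
\item[(b)] $|\E[a_s\overline{a_t}]|\le2\phi(|s-t|)\,\sigma^2$ for all
$s\in\Z^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U$ be the vector of the $Y_s$ in (a), and let
$\mu=P_{(U,Y_t)}-P_U\otimes P_{Y_t}$. Then
$\mu(dx,dy)=P_U(dx)\mu_x(dy)$ with $\mu_x=P(Y_t\in\cdot\mid U=x)-P_{Y_t}$.
By the definition of $\phi$,
\[
\Big|\int_A\mu_x(C)P_U(dx)\Big|\le\phi(r)P_U(A)
\]
for all Borel sets $A,C$. So for $P_U$-almost every $x$ we have
$|\mu_x(C)|\le\phi(r)$ for all $C$ in a countable generating algebra, and
hence for all Borel sets $C$. Thus $\mu_x$ has total variation at most
$2\phi(r)$, and the first marginal of $|\mu|$ is at most $2\phi(r)P_U$.
Writing $Z=z(U)$, we have $\E[b_tZ]=\int z(x)b(y)\,d\mu$ because $b_t$ is
centered. This gives (a).

For (b) take $U=Y_s$. Since $s$ and $t$ may be exchanged, both marginals
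of $|\mu|$ are at most $2\phi(|s-t|)P_{Y_0}$. Therefore
\[
|\E[a_s\overline{a_t}]|=\Big|\int a(x)\overline{a(y)}\,d\mu\Big|
\le\int\frac{|a(x)|^2+|a(y)|^2}{2}\,d|\mu|\le2\phi(|s-t|)\,\sigma^2.
\qedhere
\]
\end{proof}

\section{Estimation of $g_1$}\label{sec:g1}

Suppose that $Y$ is observed on an arbitrary set $W\subset\Z^d$ with
$N\in\N$ elements. Put
\[
\hat\psi(u)=\frac1N\sum_{t\in W}e^{iuY_t},\qquad
\hat\theta(u)=\frac1N\sum_{t\in W}Y_te^{iuY_t}.
\]
In view of \eqref{eq:theta}, the function $G=\F[g_1]$ is estimated by
\[
\hat G(u)=
\begin{cases}
\hat\theta(u)/\hat\psi(u), & |\hat\psi(u)|>N^{-1/2},\\
0, & \text{otherwise}.
\end{cases}
\]
For a cut-off $l>0$ let
\[
\hat g_{1,l}(x)=\frac1{2\pi}\int_{-\pi l}^{\pi l}e^{-iux}\hat G(u)du,
\qquad
g_{1,l}(x)=\frac1{2\pi}\int_{-\pi l}^{\pi l}e^{-iux}G(u)du .
\]
This is the estimator analysed in \cite{CGC} and in the Appendix of
\cite{KRSW}. (The factor $-i$ in \cite[(28)]{KRSW} belongs with the
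numerator $\hat\psi'=i\hat\theta$.)

\begin{theorem}\label{thm:main}
Let {\rm\bf(H1)}, {\rm\bf(H2)}$_2$ and \eqref{eq:B} hold, and set
$K=64(1+B(\phi))^2$. Then, for every $l>0$,
\begin{equation}\label{eq:main}
\|g_1-\hat g_{1,l}\|_\cdot^2\le\|g_1-g_{1,l}\|_2^2
+\frac KN\int_{-\pi l}^{\pi l}
\frac{\E Y_0^2+|\F[g_1](u)|^2}{|\psi(u)|^2}\,du .
\end{equation}
\end{theorem}

The result of Karcher, Roth, Spodarev and Walk is a special case.

\begin{corollary}[{\cite[Theorem 5.1]{KRSW}}]\label{cor:KRSW}
Let {\rm\bf(H1)} and {\rm\bf(H2)}$_4$ hold, and let $Y$ be
\begin{itemize}
\item[(i)] $m$-dependent, or
\item[(ii)] $\phi$-mixing with \eqref{eq:B}, whether or not
\cite[(12)]{KRSW} is also satisfied.
\end{itemize}
Then, for every $l>0$,
\[
\|g_1-\hat g_{1,l}\|_\cdot^2\le\|g_1-g_{1,l}\|_2^2
+\frac KN\Big(\sqrt{\E|Y_0|^4}+\|g_1\|_1^2\Big)
\int_{-\pi l}^{\pi l}\frac{du}{|\psi(u)|^2}.
\]
In case (i) one has $K\le64(2m+1)^{2d}$.
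\end{corollary}

The bounds of \cite[Corollaries 5.2 and 5.3]{KRSW} now take the following
form.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, suppose that for some
$\beta,c_\psi>0$
\[
|\psi(u)|\ge c_\psi(1+u^2)^{-\beta/2}\quad(u\in\R),\qquad
L:=\int_\R|\F[g_1](u)|^2(1+u^2)^\beta du<\infty .
\]
Then
\begin{align*}
\|g_1-\hat g_{1,l}\|_\cdot^2
&\le\|g_1-g_{1,l}\|_2^2+\frac KN\Big(\frac{L}{c_\psi^2}
+\E Y_0^2\int_{-\pi l}^{\pi l}\frac{du}{|\psi(u)|^2}\Big),\\
\|g_1-\hat g_{1,l}\|_\cdot^2
&\le\frac{L}{2\pi(1+(\pi l)^2)^\beta}
+\frac{2\pi K(\E Y_0^2+\|g_1\|_1^2)}{c_\psi^2N}\,
l\big(1+(\pi l)^2\big)^\beta .
\end{align*}
In particular, the error tends to zero if $l\to\infty$ and
$l^{1+2\beta}/N\to0$.
\end{corollary}

\begin{remark}
The second moment cannot be dispensed with. Let {\rm\bf(H1)} hold, let the
$Y_t$ be independent with $\E Y_0^2=\infty$, and let $N\ge5$. Fix
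$t_0\in W$ and $c>0$ with $P(|Y_0|\le c)>0$. Consider the event that
$|Y_t|\le c$ for all $t\in W\setminus\{t_0\}$. On this event, for
$|u|\le0.4/c$, we have
$\operatorname{Re}\hat\psi(u)\ge0.9-1.9/N>N^{-1/2}$ and hence
$|\hat G(u)|\ge|\hat\theta(u)|\ge|Y_{t_0}|/N-c$. The event has positive
probability and is independent of $Y_{t_0}$. So
$\|g_1-\hat g_{1,l}\|_\cdot=\infty$ for every $l>0$.
\end{remark}

\section{Estimation of the L\'evy Density $v_0$}\label{sec:v0}

For completeness we pass from $v_1$ to $v_0$. The argument of this section
is the contraction argument of \cite{KRSW}, written as a Neumann series.

Let $f=\sum_{k=1}^nf_k\id_{\Delta_k}$, with $f_k\ne0$ and disjoint bounded
Borel sets $\Delta_k$ of unit volume. Let $h$ be a measurable weight,
nonzero almost everywhere, such that
$s(y)=\operatorname{ess\,sup}_x|h(x)/h(yx)|$ is finite for all $y\neq0$.
The operators $A_yg(x)=g(yx)h(x)/h(yx)$ on $L^2(\R)$ satisfy
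\begin{equation}\label{eq:A}
A_yA_z=A_{yz},\qquad A_1=I,\qquad\|A_y\|\le s(y)|y|^{-1/2}.
\end{equation}
For $g_i^{(h)}=hv_i$, the relation $v_1(x)=\sum_k|f_k|^{-1}v_0(x/f_k)$
between the L\'evy densities reads
\begin{equation}\label{eq:inverse}
g_1^{(h)}=\sum_{k=1}^n|f_k|^{-1}A_{1/f_k}\,g_0^{(h)} .
\end{equation}
Let $n_1$ be the number of indices $k$ with $f_k=f_1$, and put
\[
Q=\sum_{k:f_k\ne f_1}\frac{|f_1|}{n_1|f_k|}A_{f_1/f_k},\qquad
\rho=\frac1{n_1}\sum_{k:f_k\ne f_1}
s\Big(\frac{f_1}{f_k}\Big)\Big|\frac{f_1}{f_k}\Big|^{1/2}.
\]
The number $\rho$ is called $e(f,h)$ in \cite{KRSW}.

\begin{theorem}[{\cite[Theorems 4.1 and 6.1]{KRSW}}]\label{thm:inverse}
Let $\rho<1$ and $g_1^{(h)}\in L^2(\R)$. Then \eqref{eq:inverse} has
exactly one solution in $L^2(\R)$, namely
\[
g_0^{(h)}=\frac{|f_1|}{n_1}\sum_{j=0}^\infty(-Q)^jA_{f_1}g_1^{(h)} .
\]
Let $\hat g_0^{(h)}$ be obtained by keeping the terms with $j\le J$ and
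replacing $g_1^{(h)}$ by an $L^2(\R)$-valued estimator $\hat g_1^{(h)}$.
Then
\[
\|g_0^{(h)}-\hat g_0^{(h)}\|_\cdot\le\frac{|f_1|^{1/2}s(f_1)}{n_1}
\Big(\sum_{j=0}^J\rho^j\,\|g_1^{(h)}-\hat g_1^{(h)}\|_\cdot
+\frac{\rho^{J+1}}{1-\rho}\|g_1^{(h)}\|_2\Big).
\]
\end{theorem}

\begin{proof}
The invertible operator $\frac{|f_1|}{n_1}A_{f_1}$ turns
\eqref{eq:inverse} into
$(I+Q)g_0^{(h)}=\frac{|f_1|}{n_1}A_{f_1}g_1^{(h)}$. By \eqref{eq:A} we
have $\|Q\|\le\rho<1$, so $I+Q$ has the inverse $\sum_{j\ge0}(-Q)^j$. The
error bound follows termwise from
$\|Q^jA_{f_1}\|\le\rho^js(f_1)|f_1|^{-1/2}$.
\end{proof}

Multiplying out $Q^jA_{f_1}$ by \eqref{eq:A} gives the explicit series
\cite[(22)]{KRSW}. Since $f$ has bounded support, the field
$Y_t=X(\Delta t)$ is $m$-dependent for some $m$. Thus, in the pure jump
case with $h(x)=x$ and $\hat g_1^{(h)}=\hat g_{1,l}$, Theorems
\ref{thm:main} and \ref{thm:inverse} bound the error of the plug-in
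estimator of $xv_0(x)$ under \textbf{(H1)}, \textbf{(H2)}$_2$ and
$\rho<1$.

\section*{Appendix}

We begin with the moment estimate. For a finite set $V\subset\Z^d$ write
$S_V=\sum_{t\in V}a_t$ and $T_V=\sum_{t\in V}b_t$.

\begin{applemma}\label{lem:mixed}
Under \eqref{eq:B} and \eqref{eq:ab}, every $V\subseteq W$ satisfies
\[
\|S_V\|_2^2\le\Phi N\sigma^2,\qquad
\|S_VT_V\|_2\le(1+\sqrt2)\,\Phi N\sigma .
\]
\end{applemma}

\begin{proof}
The first bound is Lemma \ref{lem:cov}(b) summed over $s,t\in V$.

For the second, let $M=\max_{V\subseteq W}\|S_VT_V\|_2$, which is finite
because $|T_V|\le N$. Put $H_V=|S_V|^2\,\overline{T_V}$. If
$V\subseteq W$ arises from $V'$ by adding one site $s$, then changing the
three factors of $H_V$ one at a time gives
\[
H_V-H_{V'}=a_s\,\overline{S_V}\,\overline{T_V}
+\overline{b_s}\,S_{V'}\overline{S_V}
+\overline{a_s}\,S_{V'}\overline{T_{V'}} .
\]
By the Cauchy--Schwarz inequality and the first bound,
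\begin{equation}\label{eq:increment}
\E|H_V-H_{V'}|\le2\sigma M+\Phi N\sigma^2 .
\end{equation}

Now let $V$ attain the maximum $M$, and fix $t\in V$. List the sites of
$V$ as $s_1,\dots,s_q$ in order of nonincreasing distance from $t$, and
let $V_k=\{s_1,\dots,s_k\}$, $V_0=\emptyset$. Then
$H_V=\sum_{k=1}^q(H_{V_k}-H_{V_{k-1}})$, and the $k$th term involves only
sites at distance at least $|s_k-t|$ from $t$. Lemma \ref{lem:cov}(a) and
\eqref{eq:increment} yield
\[
|\E[b_tH_V]|\le\sum_{k=1}^q2\phi(|s_k-t|)\,\E|H_{V_k}-H_{V_{k-1}}|
\le\Phi\,(2\sigma M+\Phi N\sigma^2).
\]
Summing over $t\in V$ and writing $x=\Phi N\sigma$, we obtain
\[
M^2=\E[T_VH_V]\le2xM+x^2 .
\]
Hence $M\le(1+\sqrt2)x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $u\in\R$ and omit it from the notation. Let
\[
R=\hat\theta-G\hat\psi,\qquad D=\hat\psi-\psi .
\]
If $|\hat\psi|>N^{-1/2}$, then
$\psi(\hat G-G)=\psi R/\hat\psi=R-RD/\hat\psi$. Otherwise $\hat G=0$ and
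$|\psi|\le N^{-1/2}+|D|$. In either case,
\begin{equation}\label{eq:pointwise}
|\psi|\,|\hat G-G|\le|R|+\sqrt N\,|RD|+|G|\big(N^{-1/2}+|D|\big).
\end{equation}

Choose $a(y)=(y-G)e^{iuy}$ and $b(y)=(e^{iuy}-\psi)/2$. By
\eqref{eq:theta} these functions satisfy \eqref{eq:ab}, with
$\sigma\le\|Y_0\|_2+|G|$. Moreover, $R=S_W/N$ and $D=2T_W/N$. Lemma
\ref{lem:mixed} gives
\[
\|R\|_2\le\sigma\sqrt{\Phi/N},\qquad
\|RD\|_2\le5\Phi\sigma/N,\qquad
\|D\|_2\le\sqrt{\Phi/N}.
\]
For the last inequality, apply the first bound of the lemma with $2b$ in
place of $a$, noting that $\E|2b_0|^2=1-|\psi|^2\le1$. We take
$L^2(\Omega)$-norms in \eqref{eq:pointwise} and use $\Phi\ge1$:
\[
\sqrt N\,|\psi|\,\|\hat G-G\|_2\le6\Phi\sigma+2\Phi|G|
\le\Phi\big(6\|Y_0\|_2+8|G|\big)
\le10\,\Phi\big(\E Y_0^2+|G|^2\big)^{1/2}.
\]

Finally, the theorems of Plancherel and Tonelli give
\[
\|g_1-\hat g_{1,l}\|_\cdot^2=\|g_1-g_{1,l}\|_2^2
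+\frac1{2\pi}\int_{-\pi l}^{\pi l}\E|\hat G(u)-G(u)|^2du .
\]
Since $100\,\Phi^2/(2\pi)=(200/\pi)(1+B(\phi))^2\le K$, this proves
\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:KRSW}]
As $|x|\le1+|x|^3$, conditions \textbf{(H1)} and \textbf{(H2)}$_4$ imply
\textbf{(H2)}$_2$. In case (i), condition \eqref{eq:B} and the bound on
$K$ follow from \eqref{eq:mdep}. So \eqref{eq:main} holds in both cases.
It remains to insert $\E Y_0^2\le\sqrt{\E|Y_0|^4}$ and
$|\F[g_1]|\le\|g_1\|_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The first bound follows from \eqref{eq:main} and
$\int_\R|G|^2|\psi|^{-2}du\le L/c_\psi^2$. For the second, combine
\eqref{eq:main} with $|G|\le\|g_1\|_1$ and
\begin{gather*}
\|g_1-g_{1,l}\|_2^2=\frac1{2\pi}\int_{|u|>\pi l}|G(u)|^2du
\le\frac{L}{2\pi(1+(\pi l)^2)^\beta},\\
\int_{-\pi l}^{\pi l}\frac{du}{|\psi(u)|^2}
\le\frac{2\pi l\,(1+(\pi l)^2)^\beta}{c_\psi^2}.\qedhere
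\end{gather*}
\end{proof}

\end{document}
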